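# Bijective derivatives and nonreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Borwein and Vanderwerff [7] showed that a Banach space is reflexive exactly when it carries a convex $C^1$ function whose derivative is a homeomorphism onto the dual. We ask what remains when convexity is dropped. We prove that a separable Banach space carries a $C^1$ function whose derivative is a bijection onto the dual if and only if the dual is separable. On $c_0$ the inverse of such a derivative is never continuous, and on a separable space it is Lipschitz on a ball only if the space is reflexive. Nevertheless, every Banach space is a subspace and a quotient of a nonseparable space on which some derivative is a homeomorphism onto the dual.

**Key words:** Legendre transformation, Fréchet differentiability, range of the derivative, Asplund space, reflexivity.

**2020 Mathematics Subject Classification:** Primary 46G05; Secondary 46B10, 46T20, 58E05.

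## 1 Introduction and preliminary results

Throughout, $X$ is a real Banach space, and $X$ and $X^*$ carry their norm topologies. A function $f:X\to\mathbb R$ is $C^1$ if it is Fréchet differentiable and $f':X\to X^*$ is continuous. When $f'$ is a bijection, the classical *Legendre transform*

$$g(y):=\langle y,x\rangle-f(x),\qquad\text{where } y=f'(x),\tag{1.1}$$

is defined on all of $X^*$. For convex $f$ it is the conjugate $f^*$, and our starting point is the following result.

**Theorem 1.1** (Theorem 2.2 of [7])**.** *The reflexive spaces are precisely those that carry a continuous convex function $f$ such that $f^*$ is finite everywhere and both $f$ and $f^*$ are Fréchet differentiable.*

For convex $f$, these conditions say that $f'$ is a homeomorphism of $X$ onto $X^*$. Bijectivity of $f'$ already forces reflexivity in the convex case. Indeed, if $f-y$ attains its minimum for every $y\in X^*$, then the sublevel sets of $f$ are weakly compact [18].

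Formula (1.1) makes no use of convexity. Which spaces, then, carry a $C^1$ function whose derivative is a bijection onto the dual?

The closest earlier work concerns surjectivity. Let $X$ be infinite-dimensional with separable dual. Azagra and Deville [3] found a $C^1$ function with bounded support whose derivative is onto $X^*$, and many other ranges were obtained in [4, 6, 12]. Fabian, Kalenda and Kolář [10] realized every analytic set whose points can be reached from $0$ by paths running through its interior. Since these functions have bounded support, none of their derivatives is injective.

We answer the question for separable spaces: the exact condition is that $X^*$ be separable, that is, that $X$ be an Asplund space (Theorem 2.5). This follows from an injective counterpart of the filling theorems just mentioned, in which Borel sets replace analytic sets (Theorem 2.4). Section 3 examines the inverse of $f'$. Its continuity excludes $c_0$, yet places no restriction on subspaces or quotients if nonseparable spaces are allowed.

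We need two standard tools.

**Theorem 1.2** (Theorems 13.1 and 15.1 of [16])**.** *Let $P$ be a Borel subset of a Polish space.*

(a) *There is a complete separable metric on $P$ whose topology is finer than the original one and has the same Borel sets.*

(b) *The image of $P$ under a continuous injection into a Polish space is Borel.*

**Theorem 1.3** (Ekeland [9])**.** *Let $F$ be continuous and bounded below on a closed set $S\subset X$. Given $x\in S$ and $\epsilon>0$, there is $\tilde x\in S$ such that $F(\tilde x)+\epsilon\|\tilde x-x\|\le F(x)$ and $F(z)\ge F(\tilde x)-\epsilon\|z-\tilde x\|$ for all $z\in S$.*

In particular, $\|\tilde x-x\|\le\epsilon$ if $F(x)\le\inf_S F+\epsilon^2$. If $\tilde x$ is interior to $S$ and $F=f+\Psi$, where $f$ is $C^1$ and $\Psi$ is continuous and convex, then

$$\operatorname{dist}\big(-f'(\tilde x),\partial\Psi(\tilde x)\big)\le\epsilon.\tag{1.2}$$

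## 2 Bijective derivatives on separable Banach spaces

In the next three lemmas, $X$ is infinite-dimensional and $X^*$ is separable. Fix a linearly independent sequence $(u_n)$ that is dense in the unit sphere of $X^*$, and let $D$ be its linear span. A *box with centre $a$* is a set

$$\{x\in X:|\langle d,x-a\rangle|\le1\text{ for all }d\in F\},\qquad F\subset D\text{ finite}.$$

A function is *cylindrical* if it is a $C^\infty$ function of finitely many members of $D$. Its derivative then takes values in $D$.

We first construct a derivative that stays injective under all locally cylindrical perturbations. Linear independence is used in a related way in [2], to avoid critical points.

**Lemma 2.1.** *For each $\epsilon>0$ there is a $C^1$ function $q$ on $X$ with $\|q'\|\le\epsilon$ such that:*

(a) *$q'(x)-q'(z)\notin D$ whenever $x\ne z$;*

(b) *for each $a\in X$ and $\eta>0$, we have $\|q'-q'(a)\|\le\eta$ on some box with centre $a$.*

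*Proof.* The numbers

$$\kappa_m:=\min\Big\{\Big\|\sum_{n\le m}t_nu_n\Big\|:\max_{n\le m}|t_n|=1\Big\}$$

lie in $(0,1]$ and are nonincreasing. Put $c_n:=\epsilon2^{-n}\kappa_n$ and $q(x):=\sum_n c_n\log\cosh\langle u_n,x\rangle$. Then

$$q'(x)=\sum_n c_n\tanh(\langle u_n,x\rangle)\,u_n.$$

Thus $\|q'\|\le\epsilon$, and uniform convergence of this series gives (b).

Write $q'(x)-q'(z)=\sum_n t_nu_n$, where $t_n:=c_n(\tanh\langle u_n,x\rangle-\tanh\langle u_n,z\rangle)$. Suppose this sum equals $\sum_n b_nu_n$, with $b_n=0$ for $n>N$. For $m\ge N$,

$$\kappa_m\max_{n\le m}|t_n-b_n|\le\Big\|\sum_{n>m}t_nu_n\Big\|\le 2\epsilon2^{-m}\kappa_m.$$

Hence $t_n=b_n$ for all $n$. So $\langle u_n,x-z\rangle=0$ for all $n>N$, and density gives $x=z$. □

Next we find room for infinitely many independent perturbations. The use of weak\* null sequences for this purpose is familiar from Bates [5].

**Lemma 2.2.** *Let $C$ be a box with centre $a$, and let $\epsilon>0$. Then $C$ contains an infinite sequence of disjoint boxes, locally finite in $X$, whose centres are at distance $\epsilon$ from $a$.*

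*Proof.* Let $F$ define $C$, and let $(x_j)$ be dense in $X$. We choose unit vectors $e_n$ and functionals $d_n\in D$ inductively.

The common kernel of $F\cup\{d_1,\dots,d_{n-1}\}$ contains an infinite $1$-separated set of unit vectors. By compactness, one of them, $e_n$, is at distance greater than $1/3$ from $\operatorname{span}\{x_1,\dots,x_n\}$. The Hahn-Banach theorem and the density of $D$ give $d_n\in D$ with

$$\|d_n\|\le3,\qquad\langle d_n,e_n\rangle=1,\qquad|\langle d_n,x_j\rangle|\le1/n\quad(j\le n).$$

In particular, $d_n\to0$ weak\*. Put $a_n:=a+\epsilon e_n$ and

$$C_n:=\{x\in C:|\langle d_j,x-a_n\rangle|\le\epsilon/3\text{ for }j\le n\}.$$

This is a box with centre $a_n$. The boxes are disjoint because $\langle d_m,a_m-a_n\rangle=\epsilon$ for $m<n$. Since $\langle d_n,x-a\rangle\ge2\epsilon/3$ on $C_n$, a ball of radius $\epsilon/9$ meets only finitely many of them. □

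The third lemma moves a derivative along a path by means of nested perturbations, as in [4, 6, 10, 12], but with boxes in place of balls.

**Lemma 2.3.** *Let $q$ be as in Lemma 2.1, let $C$ be a box with centre $a$, and let $W\subset X^*$ be open and connected. Suppose $d,\tilde d\in D$ and both $d+q'(a)$ and $\tilde d+q'(a)$ lie in $W$. For each $\epsilon>0$ there is a cylindrical function $h$ such that:*

(a) *$|h|\le\epsilon$, and $h=0$ off $C$;*

(b) *$h'=\tilde d-d$ on some box with centre $a$;*

(c) *$d+q'(x)+h'(x)\in W$ whenever $h'(x)\ne0$.*

*Proof.* Take a polygonal path in $W-q'(a)$ with vertices $d=d_0,d_1,\dots,d_m=\tilde d$ in $D$. Choose $\eta>0$ so that its closed $2\eta$-neighbourhood lies in $W-q'(a)$. Let $C_0\subset C$ be a box with centre $a$ on which $\|q'-q'(a)\|\le\eta$. Fix a bounded $C^\infty$ function $\theta$ on $\mathbb R$ with $0\le\theta'\le1$ and $\theta(t)=t$ near $0$.

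Given $C_{j-1}$, take a cylindrical function $\chi:X\to[0,1]$ with bounded derivative that vanishes off $C_{j-1}$ and equals $1$ on a box with centre $a$. Set

$$h_j(x):=\rho\,\chi(x)\,\theta\big(\langle d_j-d_{j-1},x-a\rangle/\rho\big).$$

For small $\rho>0$ we have $|h_j|\le\epsilon/m$, and $h_j'$ stays within $\eta$ of the segment $[0,d_j-d_{j-1}]$. Also $h_j'=d_j-d_{j-1}$ on some box $C_j\subset C_{j-1}$ with centre $a$.

The function $h:=h_1+\dots+h_m$ satisfies (a) and (b). If $h'(x)\ne0$, then $x\in C_0$. For the largest $j\le m$ with $x\in C_{j-1}$, we have $d+h'(x)=d_{j-1}+h_j'(x)$. This point is within $\eta$ of the path, which gives (c). □

The lemmas let us reach new values of the derivative. To avoid reaching a value twice, we discard at each stage the values already taken where the construction is finished.

**Theorem 2.4** (Ranges of injective derivatives)**.** *Let $X$ be infinite-dimensional with separable dual. Let $V\subset X^*$ be nonempty, open and connected, and let $V\subset M\subset\overline V$. Suppose each point of $M$ has arbitrarily small open neighbourhoods $O$ with $O\cap V$ connected. Then the following are equivalent:*

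(i) *there is a $C^1$ function on $X$ whose derivative is a bijection of $X$ onto $M$;*

(ii) *$M$ is a Borel set.*

*Proof.* (i) ⇒ (ii): This is Theorem 1.2(b).

(ii) ⇒ (i): Choose $d\in D\cap V$, and then $q$ as in Lemma 2.1 with $d+q'(X)\subset V$. We construct functions $f_n$ and a tree with countable, possibly empty, levels $S_n$. Each node $s$ carries a box $C_s$ with centre $a_s$, a nonempty Borel set $P_s\subset M$, and an open set $O_s\supset P_s$ with $O_s\cap V$ connected. We give each $P_s$ a metric $\delta_s$ as in Theorem 1.2(a). The inductive conditions are:

1. $f_n-q$ is locally cylindrical, and $f_n'(X)\subset V$.
2. The boxes $C_s$, $s\in S_n$, are disjoint and locally finite, and the sets $P_s$, $s\in S_n$, are disjoint.
3. For $s\in S_n$, the map $f_n'-q'$ has a constant value $d_s\in D$ on $C_s$, and $f_n'(C_s)\subset O_s$.

Start with $f_0:=q+d$ and a single node $s$, for which $C_s=X$, $a_s=0$, $P_s=M$ and $O_s=X^*$.

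Suppose level $n$ has been constructed, and put

$$R_n:=X\setminus\bigcup_{s\in S_n}C_s,\qquad K_n:=f_n'(R_n).$$

The set $R_n$ is open. By condition 1 and Lemma 2.1(a), $f_n'$ is injective. Hence $K_n$ is a Borel subset of $V$.

Fix $s\in S_n$. By separability and the hypothesis on $M$, we can partition $P_s\setminus K_n$ into countably many nonempty Borel sets $P_t$ with two properties:

- $P_t$ has $\delta_r$-diameter at most $2^{-n}$ whenever $r$ is $s$ or an ancestor of $s$;
- $P_t$ lies in an open set $O_t\subset O_s$ of norm diameter at most $2^{-n}$ such that $O_t\cap V$ is connected.

The indices $t$ are the children of $s$. There are none if $P_s\subset K_n$.

Lemma 2.2 gives disjoint, locally finite boxes $\tilde C_t\subset C_s$ with centres $a_t$ satisfying $\|a_t-a_s\|=2^{-n}$. Since $O_t\cap V$ is nonempty, we can choose $d_t\in D$ with $d_t+q'(a_t)\in O_t\cap V$. We also have $d_s+q'(a_t)=f_n'(a_t)\in O_s\cap V$. Let $h_t$ be given by Lemma 2.3 for the box $\tilde C_t$, the set $O_s\cap V$, the pair $d_s,d_t$ and $\epsilon=2^{-n}$. Choose a box $C_t\subset\tilde C_t$ with centre $a_t$, so small that for $x\in C_t$,

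$$h_t'(x)=d_t-d_s,\qquad d_t+q'(x)\in O_t,\qquad|\langle u_j,x-a_t\rangle|\le2^{-n}\quad(j\le n).\tag{2.1}$$

Having done this for every $s\in S_n$, define $f_{n+1}:=f_n+\sum_{t\in S_{n+1}}h_t$. The sum is locally finite and its terms have disjoint supports, so conditions 1–3 hold at level $n+1$.

We have $|f_{n+1}-f_n|\le2^{-n}$. Wherever $f_{n+1}'$ and $f_n'$ differ, they lie in a common set $O_s$ with $s\in S_n$. Hence $\|f_{n+1}'-f_n'\|\le2^{1-n}$ for $n\ge1$. Therefore $f:=\lim f_n$ is $C^1$ and $f'=\lim f_n'$.

The open sets $R_n$ increase, and $f=f_n$ on $R_n$. Thus $f'$ maps $R:=\bigcup R_n$ bijectively onto $K:=\bigcup K_n\subset M$. It remains to show that $f'$ maps $X\setminus R$ bijectively onto $M\setminus K$.

Let $\beta=(s_n)$ be an infinite branch of the tree. The centres $a_{s_n}$ converge to a point $x_\beta$ of $\bigcap_n C_{s_n}$, and by (2.1) this intersection contains no other point. It follows from condition 2 that $\beta\mapsto x_\beta$ is a bijection from the infinite branches onto $X\setminus R$.

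Now choose $y_n\in P_{s_n}$. For each $k$, the sequence $(y_n)_{n\ge k}$ is $\delta_{s_k}$-Cauchy, so it converges to a point of $P_{s_k}$ in that metric, and hence in norm. Its norm limit $y_\beta$ is therefore the unique point of $\bigcap_k P_{s_k}$. Since $P_{s_{n+1}}$ misses $K_n$, we have $y_\beta\notin K$. Conversely, a point of $M\setminus K$ is never discarded, so it belongs to exactly one $P_s$ at each level. Thus $\beta\mapsto y_\beta$ is a bijection from the infinite branches onto $M\setminus K$.

Finally, $f_n'(x_\beta)$ and $y_\beta$ both lie in $O_{s_n}$. Letting $n\to\infty$ gives $f'(x_\beta)=y_\beta$. □

**Theorem 2.5** (Asplund characterization of bijective derivatives)**.** *A separable Banach space $X$ carries a $C^1$ function whose derivative is a bijection of $X$ onto $X^*$ if and only if $X^*$ is separable.*

*Proof.* A continuous image of a separable space is separable. For the converse, apply Theorem 2.4 with $M=V=X^*$, or use a positive definite quadratic form if $X$ is finite-dimensional. □

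**Remark 1** The neighbourhood hypothesis in Theorem 2.4 holds automatically if $M=V$ or if $V$ is convex. Thus every nonempty connected open subset of $\ell_1$, and also the closed unit ball of $\ell_1$, is the range of the injective derivative of a $C^1$ function on $c_0$. These derivatives cannot be locally uniformly continuous, since by Hájek's theorem [13] their ranges would then lie in $\sigma$-compact sets. □

## 3 Continuity of the inverse

Kadec [15] proved that $c_0$ and $\ell_1$ are homeomorphic, and we have just found a continuous bijection between them that is a derivative. No map has both properties.

**Theorem 3.1** (Derivatives on $c_0$)**.** *Let $f$ be $C^1$ on a nonempty open set $U\subset c_0$. Every ball in $U$ contains a sequence $(x_k)$ with no convergent subsequence such that $(f'(x_k))$ converges in $\ell_1$. Consequently, $f'$ is not a homeomorphism of $U$ onto an open or a closed subset of $\ell_1$.*

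*Proof.* The last assertion follows from the first, applied to a ball so small that the closure of its image lies in $f'(U)$.

Suppose the first assertion fails. After shrinking, translating and rescaling the ball, we may assume that it is the closed unit ball $B$, that $f$ is bounded on $B$, and that

$$\text{every sequence in }B\text{ along which }f'\text{ converges has a convergent subsequence.}\tag{3.1}$$

Fix numbers $1>s_0>r_0>s_1>r_1>\dots>1/2$. We shall choose $a_k\in B$, $\mu_k>0$ and $\gamma_k\in\mathbb R$, and write

$$\psi_k(x):=\mu_k\max\{\|x-a_k\|-r_k,0\},\qquad\Psi_k:=\sum_{j\le k}\psi_j,\qquad F_k:=f+\Psi_k.$$

We require the sets $A_k:=\{x\in B:F_k(x)<\gamma_k\}$ to decrease and to satisfy

$$a_k\in A_k\subset\{x:\|x-a_k\|<s_k\}.\tag{3.2}$$

For $k=0$, take $a_0:=0$, $\gamma_0:=f(0)+1$ and $\mu_0$ sufficiently large. For $k\ge1$ let $\mu_k:=2^{-k}$.

Subgradients of the norm at a nonzero point of $c_0$ are supported where that point attains its norm. Hence

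$$|x(n)-a_j(n)|<r_j\text{ for all }n>N\quad\Longrightarrow\quad\partial\psi_j(x)\subset\mu_jB_{\ell_1^N},\tag{3.3}$$

where $\ell_1^N$ is the span of the first $N$ coordinate functionals $e_n^*$.

Suppose stage $k$ has been reached, and put $m_k:=\inf_BF_k$.

*Claim. For all $\delta>0$ and $N$, there is $x\in B$ with $F_k(x)<m_k+\delta$ and $|x(n)|>1/2$ for some $n>N$.*

Suppose this fails for $\delta$ and $N$. Decreasing $\delta$, we may assume that $A:=\{x\in B:F_k(x)<m_k+\delta\}$ lies in $A_k$, and so in the interior of $B$. Increasing $N$, we may assume that $|a_j(n)|<r_j-1/2$ for $j\le k$ and $n>N$. Then $\partial\Psi_k(A)$ is relatively compact by (3.3).

Put $\rho:=\delta/3$. If $\|y\|\le\rho$, every minimizing sequence for $F_k-y$ on $B$ eventually lies in $A$. By Theorem 1.3 and (1.2), it differs by a null sequence from one along which $f'$ has relatively compact range. By (3.1), every such minimizing sequence has a convergent subsequence.

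In particular, $F_k$ attains its minimum at some $z\in A$. Increase $N$ so that $|z(n)|\le1/4$ for $n>N$. For small $h$ supported beyond $N$ we have $\Psi_k(z+h)=\Psi_k(z)$. Minimality and the differentiability of $f$ then give

$$F_k(z+h)=m_k+o(\|h\|)\tag{3.4}$$

for such $h$. On the closed set

$$Y:=\{y\in\ell_1:y\ge0,\ \|y\|\le\rho,\ y(n)=0\text{ for }n\le N\},$$

consider the nonnegative Lipschitz function

$$H(y):=\max_{x\in B}\{\langle y,x-z\rangle-F_k(x)+m_k\}.$$

We have $H(0)=0$, while (3.4) gives $H(y)\ge\eta\|y\|-o(\eta)$ as $\eta\to0^+$, uniformly on $Y$. So there is $\lambda>0$ such that $H(y)>2\lambda\rho$ whenever $y\in Y$ and $\|y\|=\rho$.

Apply Theorem 1.3 to $H-2\lambda\|\cdot\|$ on $Y$, starting from $0$, with $\epsilon=\lambda$. The resulting point $y$ has $\|y\|<\rho$. For large $n$, the point $y_n:=y+e_n^*/n$ lies in $Y$ and has norm $\|y\|+1/n$, so

$$H(y_n)\ge H(y)+\lambda/n.$$

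Let $z_n$ attain the maximum defining $H(y_n)$. Then $H(y_n)\le H(y)+(z_n(n)-z(n))/n$, and hence $z_n(n)-z(n)\ge\lambda$. Thus $(z_n)$ has no convergent subsequence. But it is a minimizing sequence for $F_k-y$, because $y_n\to y$. This contradiction proves the claim.

Now put $\gamma_{k+1}:=\min\{\gamma_k,\ m_k+\mu_{k+1}(s_{k+1}-r_{k+1})\}$, which exceeds $m_k$. The claim and Theorem 1.3 give $a_{k+1}\in B$ such that

$$F_k(a_{k+1})<\gamma_{k+1},\qquad\sup_{n>k}|a_{k+1}(n)|>\tfrac14,\qquad\operatorname{dist}\big(-f'(a_{k+1}),\partial\Psi_k(a_{k+1})\big)\le2^{-k}.\tag{3.5}$$

Then $a_{k+1}\in A_{k+1}\subset A_k$. On $A_{k+1}$ we have $\psi_{k+1}<\mu_{k+1}(s_{k+1}-r_{k+1})$, which gives (3.2) and completes the induction.

For $x\in A_{j+1}$,

$$|x(n)-a_j(n)|\le s_{j+1}+|a_{j+1}(n)-a_j(n)|<r_j$$

for all $n$ beyond some $N_j$ that is independent of $x$. By (3.3) and (3.5), $-f'(a_{k+1})$ is within $2^{-k}$ of the set $\sum_j\mu_jB_{\ell_1^{N_j}}$, which is compact because $\sum_j\mu_j<\infty$. So $(f'(a_k))$ has a convergent subsequence. By the middle condition in (3.5), $(a_k)$ has none. This contradicts (3.1). □

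One might now expect continuity of the inverse to exclude subspaces isomorphic to $c_0$. We show that it excludes no subspace. The construction uses the rapidly turning spirals of Nash [17].

**Lemma 3.2.** *Let $\epsilon_k>0$ for $k\ge1$, and put $H_0:=\mathbb R$ and $U_0=V_0:=1$. There are spaces $H_k=\ell_\infty^{n_k}$ and $C^\infty$ maps $\Gamma_k,V_k,U_k$ on $H_0\times\dots\times H_{k-1}$, with values in $H_k,H_k,H_k^*$ respectively, such that*

$$\|\Gamma_k\|\le\epsilon_k,\qquad\|V_k\|\le1,\qquad\|U_k\|\le2,\qquad\langle U_k,V_k\rangle=1,$$

$$\|\Gamma_k'(x)h-\langle U_{k-1}(x),h_{k-1}\rangle V_k(x)\|\le\epsilon_k\max_{j<k}\|h_j\|.\tag{3.6}$$

*Proof.* We argue by induction, arranging also that each $U_k$ is Lipschitz. Cover the closed ball of radius $2$ in $H_{k-1}^*$ by finitely many open balls with centres $\xi_i$ and radius $\epsilon_k/2$. Take smooth $[0,1]$-valued functions $a_i,b_i$, compactly supported in the $i$th ball, such that $\sum_ib_i=1$ on the ball of radius $2$ and $a_i=1$ on the support of $b_i$. With $\theta_i:=\langle\xi_i,x_{k-1}\rangle/\rho$, define

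$$\Gamma_k:=\rho\big(a_i(U_{k-1})(\sin\theta_i,-\cos\theta_i)\big)_i,$$

$$V_k:=\big(a_i(U_{k-1})(\cos\theta_i,\sin\theta_i)\big)_i,\qquad U_k:=\big(b_i(U_{k-1})(\cos\theta_i,\sin\theta_i)\big)_i.$$

For $0<\rho\le\epsilon_k$, only (3.6) needs checking. Differentiating the trigonometric factors of $\Gamma_k$ gives the $i$th pair of coordinates of $V_k$ multiplied by $\langle\xi_i,h_{k-1}\rangle$. Wherever that pair is nonzero, $\|\xi_i-U_{k-1}\|\le\epsilon_k/2$. The remaining terms are bounded by $\rho L\max_{j<k}\|h_j\|$, where $L$ is a Lipschitz constant for all the $a_i\circ U_{k-1}$. It suffices to take $\rho L\le\epsilon_k/2$. □

Given Banach spaces $E$ and $Z$, we say that a Gâteaux differentiable map $\Phi:E\oplus_2Z\to Z$ *absorbs $E$* if:

(A1) each $\Phi'(w)$ is an isomorphism onto $Z$, with $\|\Phi'(w)\|\le6$ and $\|\Phi'(w)^{-1}\|\le14$;

(A2) $w\mapsto\Phi'(w)^*v$ is norm continuous for every $v\in Z^*$;

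(A3) $(e,z)\mapsto(e,\Phi(e,z))$ is a homeomorphism of $E\oplus_2Z$ onto itself.

The fibres of such a map are copies of $E$, although its derivative is invertible everywhere. Continuously Gâteaux differentiable maps that fail to be invertible near one point where the derivative is the identity appear in [1, Proposition D.33] and [14, Example 4.1].

**Lemma 3.3.** *Let $K$ be a compact Hausdorff space and let $\epsilon>0$. There are integers $n_k$ such that, for $Z:=\big(\bigoplus_{k\ge1}C(K,\ell_\infty^{n_k})\big)_2$, some map $\Phi:C(K)\oplus_2Z\to Z$ absorbs $C(K)$ and satisfies $\|\Phi(e,z)-z\|\le\epsilon$.*

*Proof.* Apply Lemma 3.2 with $2\sum_k\epsilon_k\le\min\{\epsilon,1/14\}$, and let its maps act pointwise on $K$. Write $w=(w_k)_{k\ge0}$, where $w_0\in C(K)$, and set

$$\Phi_k(w):=w_k+2\Gamma_k(w_0,\dots,w_{k-1}),\qquad k\ge1.$$

Then $\|\Phi(e,z)-z\|\le\epsilon$. Given $w_0$ and $y\in Z$, the equation $\Phi(w)=y$ is solved uniquely by the recursion $w_k=y_k-2\Gamma_k(w_0,\dots,w_{k-1})$. Thus the map in (A3) and its inverse both differ from the identity by uniformly convergent series of continuous maps. This proves (A3).

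Each $\Phi_k$ is $C^1$, and (3.6) gives

$$\|\Phi_k'(w)h\|\le\|h_k\|+4\|h_{k-1}\|+2\epsilon_k\|h\|$$

for all $w$. By dominated convergence, $\Phi$ is Gâteaux differentiable. Moreover, $\|\Phi'(w)-\Lambda\|\le1/14$, where

$$(\Lambda h)_k:=h_k+2\langle U_{k-1},h_{k-1}\rangle V_k$$

and all coefficients are evaluated at $w$. Clearly $\|\Lambda\|\le5$.

To solve $\Lambda h=y$, put $\sigma_k:=\langle U_k,h_k\rangle\in C(K)$. Then $\sigma_k+2\sigma_{k-1}=\langle U_k,y_k\rangle$ for $k\ge1$. The only bounded solution of this recursion is

$$\sigma_{k-1}=\sum_{j\ge0}(-1)^j2^{-j-1}\langle U_{k+j},y_{k+j}\rangle,$$

and its $\ell_2$-norm is at most $2\|y\|$. This forces $h_0=\sigma_0$ and $h_k=y_k-2\sigma_{k-1}V_k$. Conversely, these formulas define a solution, with $\|h\|\le7\|y\|$. So $\|\Lambda^{-1}\|\le7$, and a Neumann series gives (A1).

Finally, (A2) holds for finitely supported $v$ because each $\Phi_k$ is $C^1$. It extends to all $v$ by density and the bound on $\Phi'$. □

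**Theorem 3.4** (Universality)**.** *Every Banach space $Y$ is isometric to a subspace and to a quotient of a nonseparable Banach space $X$ that carries a $C^1$ function whose derivative is a homeomorphism of $X$ onto $X^*$.*

*Proof.* Choose an infinite set $I$ such that $Y$ is isometric to a subspace of $\ell_\infty(I)$ and to a quotient of $L_0:=\ell_1(I)$. An abstract $L$-space is a projection band in its bidual, which is again an abstract $L$-space, and its dual is a $C(K)$ space [19, Chapter II]. We may therefore write inductively

$$L_j^{**}=L_j\oplus_1L_{j+1},\qquad A_j:=L_j^*=C(K_j).$$

Then $A_j^{**}=A_j\oplus L_j^\perp$. The projection onto $A_j$ is contractive, and $L_j^\perp$ is isometric to $A_{j+1}$.

Let $Z$ be the $\ell_2$-sum of the spaces $C(K_j,\ell_\infty^n)$ for $j\ge0$ and $n\ge1$, each repeated countably infinitely often. Then

$$Z^{**}=Z\oplus E,$$

where $E$ is isometric to the same sum taken over $j\ge1$.

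Each summand of $E$ is a space $C(K_j\times\{1,\dots,n\})$. Apply Lemma 3.3 to the $i$th summand with $\epsilon=2^{-i}$. The target spaces so obtained are $\ell_2$-sums of spaces $C(K_j,\ell_\infty^m)$, so we may identify them with disjoint subsums of $Z$. Let $\Phi:E\oplus_2Z\to Z$ act by the resulting maps on these pieces, and by the identity on the rest of $Z$. This map absorbs $E$: (A1) follows by dominated convergence, (A2) by density, and (A3) because the displacements $2^{-i}$ are summable.

Put $W:=E\oplus_2Z$ and $X:=W\oplus_2Z^*$. The space $X$ has $\ell_\infty(I)$ and $\ell_1(I)^{**}$ among its summands, so $Y$ is isometric to a subspace and to a quotient of $X$. For $w=(e,z)\in W$ and $v\in Z^*$, define

$$f(w,v):=\langle v,\Phi(w)\rangle+\tfrac1{28}\langle e,v\rangle.$$

Define $J:Z^*\to W^*$ by $\langle Jv,(e,z)\rangle:=\langle e,v\rangle$, and put $T(w):=\Phi'(w)^*+J/28$. The partial Gâteaux derivatives of $f$ are

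$$T(w)v\in W^*\qquad\text{and}\qquad\Phi(w)+e/28\in Z^{**}.$$

Both are jointly norm continuous, so $f$ is $C^1$.

By (A3), the second partial derivative is a homeomorphism of $W$ onto $Z\oplus E=Z^{**}$. Since $\|J\|\le1$, (A1) shows that $T(w)$ is invertible, with $\|T(w)^{-1}\|\le28$. Hence $f'$ is a bijection onto $X^*$: its second component determines $w$, and its first then determines $v$. Finally,

$$T(w)^{-1}p-T(\bar w)^{-1}p=T(w)^{-1}\big(T(\bar w)-T(w)\big)T(\bar w)^{-1}p.$$

By (A2) and the uniform bound, $(w,p)\mapsto T(w)^{-1}p$ is continuous. Therefore $(f')^{-1}$ is continuous. □

We end with a condition on the inverse under which the conclusion of Theorem 1.1 returns.

**Theorem 3.5** (Lipschitz inverses)**.** *Let $X$ be separable, and let $f$ be a $C^1$ function whose derivative is a bijection of $X$ onto $X^*$. If $G:=(f')^{-1}$ is Lipschitz on some ball, then $X$ is reflexive.*

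*Proof.* The dual is separable. We may assume that $X$ is infinite-dimensional and has a Gâteaux differentiable norm [8, Chapter II]. After translating and subtracting a linear functional, we may also assume that $G(0)=0$ and that $G$ is Lipschitz on $2rB_{X^*}$. By continuity of $f'$, there is $c>0$ such that $\|G(y)\|\ge4c$ when $\|y\|=r$.

For $y,\bar y$ in the interior of $2rB_{X^*}$, with $x=G(y)$ and $\bar x=G(\bar y)$, the function (1.1) satisfies

$$g(y)-g(\bar y)-\langle y-\bar y,\bar x\rangle=\langle y,x-\bar x\rangle-f(x)+f(\bar x)=o(\|y-\bar y\|).$$

So $g'=G$ there.

We now smooth by infinite convolution, as in [11]. With $(u_n)$ as in Section 2, let $\xi:=\sum_nt_nu_n$, where the $t_n$ are independent random variables with smooth densities supported in $[-\eta2^{-n},\eta2^{-n}]$. For small $\eta$, the map $\tilde G(y):=\mathbb E\,G(y+\xi)$ is Lipschitz and within $c$ of $G$ on $rB_{X^*}$. It is the derivative of $\mathbb E\,g(y+\xi)$, and it is smooth along each $\operatorname{span}\{u_1,\dots,u_m\}$. By density and the Lipschitz bound, it has a Gâteaux derivative $\tilde G'(y):X^*\to X$ at each interior point. Equality of mixed partial derivatives gives

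$$\langle v,\tilde G'(y)u\rangle=\langle u,\tilde G'(y)v\rangle\qquad(u,v\in X^*).$$

By the chain rule and this symmetry, the Gâteaux derivative of $\varphi:=\|\tilde G\|^2$ takes its values in $X\subset X^{**}$.

Now $\varphi(0)\le c^2$, while $\varphi(y)\ge9c^2$ when $\|y\|=r$. Let $\|x^{**}\|\le c^2/r$ and $\epsilon>0$. Theorem 1.3, applied to $\varphi-x^{**}$ on $rB_{X^*}$ starting from $0$, gives an interior point $y$ with $\|\varphi'(y)-x^{**}\|\le\epsilon$. Since $X$ is closed in $X^{**}$, we conclude that $x^{**}\in X$. □

## 4 Concluding comments

For convex $C^1$ functions, asking for a bijective derivative and asking for a homeomorphic one single out the same spaces, the reflexive ones. Without convexity the two requirements separate. Among separable spaces the first characterizes the Asplund property, while the second fails on $c_0$.

Two questions are not settled here. We have no description of the separable spaces on which a derivative can be a homeomorphism onto the dual, and $c_0\oplus\ell_2$ is a natural test case. Nor do we know whether reflexivity follows if $f$ and its Legendre transform $g$ are both $C^1$, with $g'=(f')^{-1}$. Theorem 1.1 gives this when $f$ is convex, and Theorem 3.5 gives it when $X$ is separable and $g'$ is Lipschitz on a ball.
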